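\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\cmax}{c_{\mathrm{max}}^{(q)}}

\title{The Optimal Attack on Aspis: A Proof by Relabeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training cluster can defend itself against Byzantine workers by computing each gradient several times and comparing the copies. The Aspis scheme of Konstantinidis and Ramamoorthy gives one file of samples to every set of $r$ workers. Its main theorem says that $q$ adversaries who evade detection can corrupt at most $\frac12\binom{2q}{r}$ files, and that they reach this number by all disagreeing with the same honest workers. We give a short proof in which a single injection sends the files corruptible under any strategy to the files corrupted by that attack. The proof uses no sums or binomial identities and needs no analysis of equality cases. The same injection also handles partially detected attacks. This lets us determine the exact worst case of the whole protocol, which is larger when $q>r$ unless the server checks the size of the clique it trusts.
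\end{abstract}

\section{Introduction}
In distributed training, a \emph{parameter server} (PS) updates a model using gradients computed by worker machines. Some workers may be \emph{Byzantine}, meaning that their replies are arbitrary and possibly coordinated. If each task is replicated, a worker that lies contradicts the honest workers who share the task with it. A worker that contradicts too many others exposes itself.

Aspis \cite{aspis} turns this tension into an exact guarantee. Theorem~1 of that paper identifies the most damaging way to evade detection and counts the files it corrupts. The original proof bounds the damage by a sum of products of binomial coefficients and then evaluates the sum. Here we show that the optimality of the attack can be seen without computing anything.

\subsection{Contributions}
Our main contribution is a simpler proof of that theorem, for the same quantity and the same parameters (Theorem~\ref{thm:main}; the full proof is Appendix~\ref{app:main}). Given a corrupted file, we keep the adversaries who win its vote and rename its other members as workers from one fixed honest set. The renaming can be undone, and its result is a file corrupted by the optimal attack.

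The proof in \cite{aspis} groups files by the number of active adversaries, applies a union bound, and bounds each group by a product. It then adjusts the range of summation, applies Vandermonde's identity and the symmetry of the summands, and finally checks that each inequality is tight for the proposed attack. Of these steps we retain only the symmetry. The injection replaces all the others.

We also settle the scope of the guarantee. The quantity maximized in \cite{aspis} describes majority voting when no adversary has been exposed. Read as a claim about every execution of the protocol, the bound is false for $q>r$. Theorem~\ref{thm:protocol} gives the exact value under that reading, together with a one-line change to the protocol that restores the bound. Theorem~\ref{thm:main} does not depend on this supplement.

\subsection{Related Work}
One line of defenses uses \emph{robust aggregation}, which replaces the average of the gradients by a statistic that tolerates outliers. Examples are \emph{Krum} \cite{krum} and the coordinate-wise median \cite{yin}.

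A second line uses \emph{redundancy}. \emph{DRACO} \cite{draco} recovers the exact gradient from $2q+1$ copies of each task. \emph{DETOX} \cite{detox} and \emph{ByzShield} \cite{byzshield} use fewer copies and accept that some votes will be lost. Interactive schemes \cite{local,unifying} achieve exact recovery with $q+1$ copies by letting the PS question workers and compute a few gradients itself.

The closest work combines redundancy with \emph{detection}: Aspis \cite{aspis} and its extended version \cite{extended}, which keeps the same clique rule. The model, the notions of disagreement set and active adversaries, the optimal attack, and the observation that this attack creates two maximum cliques all come from \cite{aspis}. So does the splitting of a file into its active adversaries and the rest, on which our injection is built. Exchanging two sets of equal size is a standard counting device, and it is the combinatorial form of the symmetry used there. Our comparison is with the proof in the appendix of \cite{aspis}, which is the only earlier proof we have examined; we know of no simpler one.

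\section{Distributed Training Formulation}
\label{sec:formulation}
We consider one iteration of the protocol of \cite{aspis} on a set $\calU$ of $K$ workers.

\textbf{Task assignment}: The redundancy $r$ is odd, with $3\le r\le K$. The batch is divided into $\binom Kr$ \emph{files}, one for each $r$-subset of $\calU$. We identify a file with its subset $F$. Each member of $F$ is asked for the file's gradient $\mathbf g_F$.

\textbf{Adversary model}: A set $A$ of $q$ workers is adversarial, where $1\le q<K/2$. They know the protocol, may collude, and may return any values. Workers in $H=\calU\setminus A$ always return the true gradient. A worker \emph{lies} on $F$ if it returns anything other than $\mathbf g_F$. Adversaries need not lie, so the model covers smaller adversarial sets too.

\section{Adversarial Detection}
\label{sec:detection}
Two workers \emph{disagree} if they return different values on some file they share. The graph $\mathbf G$ on $\calU$ joins the pairs that do not disagree. Since $H$ is a clique, an honest worker disagrees with at most $q$ others. The PS therefore \emph{eliminates} every worker that disagrees with more than $q$ others; the remaining workers \emph{survive}. It then proceeds in one of two ways.
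\begin{itemize}
\item \emph{Case 1: $\mathbf G$ has a unique maximum clique $M$.} Each file $F$ receives the common value returned by the workers in $F\cap M$. It is dropped if $F\cap M=\emptyset$.
\item \emph{Case 2: $\mathbf G$ has several maximum cliques.} Each file receives the value returned by a strict majority of its surviving members. If there is no such value, we allow any outcome.
\end{itemize}

\subsection{Optimal Adversarial Strategy}
\label{sec:optimal}
To survive, an adversary $a$ must confine its disagreements to a set $D_a\subseteq\calU$ with $|D_a|\le q$. This set may contain other adversaries. When all workers survive, a wrong value wins the vote on $F$ only if the set $S$ of workers returning it is a majority, and then each member of $S$ disagrees with the rest of $F$. Accordingly, call $F$ \emph{corruptible} if it has an \emph{active set} $S$, meaning that
\begin{equation}
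\label{eq:active}
S\subseteq F\cap A,\qquad |S|>r/2,\qquad F\setminus S\subseteq D_a\ \text{ for all } a\in S.
\end{equation}
Let $\cmax$ be the maximum number of corruptible files over all choices of sets $D_a$ of size at most $q$. This is the definition in \cite[Section~4.2]{aspis}, where the family of corruptible files is written $\bigcup_jX_j$.

Condition \eqref{eq:active} suggests that the adversaries should all choose the same set. The following theorem confirms this (see Appendix~\ref{app:main} for the proof).

\begin{theorem}[{\cite[Theorem~1]{aspis}}]
\label{thm:main}
In the setting above,
\[
\cmax=\frac12\binom{2q}{r}.
\]
For any $D\subseteq H$ with $|D|=q$, the maximum is attained by taking $D_a=D$ for all $a\in A$. Moreover, adversaries who disagree only with members of $D$ can make the PS adopt a wrong gradient on exactly this many files.
\end{theorem}

\begin{example}
To see the relabeling at work, let $K=7$, $r=3$, $A=\{1,2,3\}$ and $D=\{4,5,6\}$. Suppose that $D_1=D_2=\{3,6,7\}$, and rename the members of $D_1$ as $4,5,6$ in that order. The file $\{1,2,7\}$, with active set $\{1,2\}$, becomes $\{1,2,6\}$. The new file still displays the active set. Its least member is $1$, which tells us that the label $6$ refers to the third member of $D_1$. Thus we recover $\{1,2,7\}$.
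\end{example}

\subsection{Unrestricted Adversarial Strategies}
\label{sec:unrestricted}
Two possibilities lie outside the definition of $\cmax$. Some adversaries may accept elimination while others survive, and adversaries may enter a unique maximum clique. To account for both, call a file \emph{lost} if the PS does not obtain its true gradient, whether the file is dropped or receives a wrong value. The first possibility gains the adversaries nothing, but the second can (see Appendix~\ref{app:protocol} for the proof).

\begin{theorem}
\label{thm:protocol}
Over all adversarial behaviors, the maximum number of lost files is $\frac12\binom{2q}{r}$ if $q\le r$, and $\binom{2q-1}{r}$ if $q>r$. If the PS instead uses Case~1 only when the unique maximum clique has size exactly $K-q$, and votes otherwise, then the maximum is $\frac12\binom{2q}{r}$ for every $q$.
\end{theorem}

The excess is not an artifact of counting dropped files. For $q=4$ and $r=3$, the attack in Appendix~\ref{app:protocol} places wrong values on $34$ files and causes one more to be dropped, whereas $\cmax=28$.

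\begin{remark}
Elimination is described in the text of \cite[Section~4]{aspis} but is absent from its pseudocode. It cannot be omitted. Let $r=3$, $A=\{1,2,3\}$ and $h\in H$. Suppose that workers $2$ and $3$ tell a common lie on each of their $K-2$ shared files, worker $1$ lies on $\{1,2,h\}$, and all other replies are true. Both $H$ and $(H\setminus\{h\})\cup\{1\}$ are maximum cliques. A vote among all workers then loses $K-2$ files, which is unbounded in $K$.
\end{remark}

\section{Distortion Fraction Evaluation}
Table~\ref{tab:fraction} evaluates Theorem~\ref{thm:protocol} on the $15$-worker cluster considered in \cite{aspis}. With the size check, the worst-case fractions of lost files are the ones reported there for optimal attacks.

\begin{table}[ht]
\centering
\caption{Worst-case fraction of lost files for $(K,r)=(15,3)$, out of $455$ files.}
\label{tab:fraction}
\begin{tabular}{lcccccc}
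\toprule
$q$ & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
With the size check & 0.004 & 0.022 & 0.062 & 0.132 & 0.242 & 0.400\\
Without it & 0.004 & 0.022 & 0.077 & 0.185 & 0.363 & 0.629\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
A common disagreement set is optimal because the corruptible files of every other choice embed into its own. The factor $\frac12$ expresses the symmetry between the adversaries and the workers they contradict. Our relabeling relies on every $r$-subset being a file. It would be useful to find a similar comparison for sparser assignments, such as the block designs of \cite{extended}.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix a set $D$ of $q$ honest workers, and let $\calF$ consist of the files inside $A\cup D$ that have a majority in $A$. Since $r$ is odd, exchanging $A$ with $D$ along a bijection pairs $\calF$ with the remaining $r$-subsets of $A\cup D$. Hence $|\calF|=\frac12\binom{2q}{r}$.

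\textbf{Upper bound}: Order $A$ arbitrarily. For each $a\in A$ choose an injection $\varphi_a\colon D_a\to D$, which is possible because $|D_a|\le q$. For each corruptible file $F$, pick one active set $S$ and map
\begin{equation}
\label{eq:map}
F\ \longmapsto\ S\cup\varphi_{\min S}(F\setminus S)\ \in\ \calF.
\end{equation}
The part of the image in $A$ is $S$, and applying $\varphi_{\min S}^{-1}$ to the part in $D$ gives $F\setminus S$. So the map is injective, and at most $|\calF|$ files are corruptible.

\textbf{Attack}: If all $D_a$ equal $D$, every $F\in\calF$ is corruptible with active set $F\cap A$. Thus $\cmax=|\calF|$. To realize this number, let the adversaries tell a common lie on each file of $\calF$ and the truth elsewhere. We may assume $\calF\ne\emptyset$, so that $(r+1)/2\le q$. Any $a\in A$ and $u\in D$ then share a file with $(r+1)/2$ members in $A$ and $(r-1)/2$ in $D$. The disagreeing pairs are therefore exactly those between $A$ and $D$. Every worker survives, and $\mathbf G$ has two maximum cliques, $\calU\setminus A$ and $\calU\setminus D$. The PS votes, and a wrong value wins precisely on $\calF$. \qed

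\subsection{Proof of Theorem~\ref{thm:protocol}}
\label{app:protocol}
Let $\calF$ be as above. We bound the loss for each action of the PS.

\textbf{The PS votes}: The injection \eqref{eq:map} uses the last condition of \eqref{eq:active} only for $a=\min S$. We show that lost files satisfy this weaker form of \eqref{eq:active}. Order $A$ with the survivors first. Let $D_a$ be the set of workers that disagree with $a$ if $a$ survives, and let $D_a=\emptyset$ otherwise. In both cases $|D_a|\le q$.

Given a lost file $F$, let $T$ be the set of its surviving members that return $\mathbf g_F$, and put $S=F\setminus T$. Honest workers survive and tell the truth, so $S\subseteq A$. The true value has no strict majority among the survivors of $F$, so $S$ contains at least $|T|$ survivors. As $r$ is odd, $|S|>r/2$. If $T\neq\emptyset$, then $S$ contains a survivor, so $\min S$ survives. Being outside $T$, it lies on $F$, and hence $T\subseteq D_{\min S}$. This inclusion is trivial if $T=\emptyset$. Thus \eqref{eq:map} injects the lost files into $\calF$.

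\textbf{The PS trusts $M=H$}: Only the files inside $A$ are lost, and these belong to $\calF$.

\textbf{The PS trusts $M\ne H$}: Since $H$ is a clique and $M$ is the unique maximum clique, $|M|>K-q$. Every file that meets $M\cap H$ receives its true gradient. The lost files therefore lie inside $A\cup(\calU\setminus M)$, which has at most $2q-1$ members. At most $\binom{2q-1}{r}$ files are lost.

\medskip
The size check rules out the third action, and it does not affect the attack of Theorem~\ref{thm:main}. This proves the claim for the modified protocol. For the unmodified protocol, the identity
\[
\binom{2q-1}{r}=\Bigl(1-\frac{r}{2q}\Bigr)\binom{2q}{r}
\]
shows that the third bound exceeds $|\calF|$ exactly when $q>r$. Together with Theorem~\ref{thm:main}, this settles the case $q\le r$.

For $q>r$, choose $D'\subseteq H$ with $|D'|=q-1$. Let the adversaries tell a common lie on each of their files inside $A\cup D'$ and the truth elsewhere. The disagreeing pairs are exactly those between $A$ and $D'$. Every worker survives, and $\calU\setminus D'$, of size $K-q+1$, is the unique maximum clique. A file inside $A\cup D'$ receives a wrong value if it meets $A$ and is dropped otherwise. All $\binom{2q-1}{r}$ such files are lost. \qed

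\end{document}
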